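# The Value of the Last Observed States for Best Arm Identification in Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence best arm identification with $K$ restless Markov arms from a single-parameter exponential family of transition probability matrices. Karthik, Tan, Mukherjee and Tajer analyse this problem through policies that react to the last observed state of every arm. We ask how many samples this reaction saves.

We first find the exact asymptotic sample complexity of a learner who may tune its schedule to the instance but does not react to the states. It is attained with $2+o(1)$ batches, and cannot be improved with $o(\log(1/\delta))$ batches at error probability $\delta$. We then determine the largest factor gained by reacting. It is exactly $K$ for arms with four or more states, and $\Theta(K)$ for three states. For binary arms it is $\Theta(K^{1/3}/\log K)$, with universal constants.

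We also show that a sampling rule whose sample means converge to the true means can forfeit the whole factor $K$, and that reversing the arms in time can change the sample complexity by the same factor.

## 1. Introduction

In best arm identification (BAI), a learner samples arms until it can name the one with the largest mean, with error probability at most $\delta$. When the observations are independent, the sampling rule needs the data only to learn the right sampling proportions [4]. Once these are known, the schedule can be written down in advance. For this reason a constant number of batches suffices for asymptotic optimality [5].

With restless Markov arms the data have a second use. The information in a sample depends on the state in which the arm was last seen, so even a learner who has guessed the instance correctly may profit from reacting to each observation. This paper measures that profit.

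### 1.1 Problem Description

We use the model of Karthik, Tan, Mukherjee and Tajer [1]. The arms are independent Markov chains that move at every time step, and the learner sees the state of one arm per step. The transition probability matrices (TPMs) belong to a known exponential family, with one unknown parameter per arm.

The lower bound in [1] is an optimisation over an instance-dependent polytope of state-action frequencies. The state records each arm's *delay* (the time since its last pull) and its *last observed state*. Our question is:

> By what factor can the sample complexity grow if the schedule may depend on the delays and on the instance, but not on the last observed states?

### 1.2 Key Analytical Challenges

**Separating the two uses of the data.** A schedule that never sees the data is already suboptimal for independent observations, so it is the wrong benchmark. We instead allow $o(\log(1/\delta))$ batches. This is enough to learn the instance and too few to follow the states.

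**Uniformity over instances.** The divergences involve all powers of the TPMs, and the chains may be very slow or nearly periodic. Estimates that depend on a mixing time or on the smallest stationary probability cannot give a bound in terms of $K$ alone.

**The hardest alternative moves.** For binary arms, we cannot obtain the answer by comparing the two learners against a fixed alternative. When feedback makes a suboptimal arm more informative, the hardest alternative shifts the burden to the best arm. The exponent $1/3$ comes from this shift.

### 1.3 Our Contributions

Let $\log(1/\delta)/T^\star$ be the optimal asymptotic sample complexity.

1. **The state-blind constant.** With $o(\log(1/\delta))$ batches, the optimal sample complexity is $\log(1/\delta)/T^\circ$. Here $T^\circ$ is a sup-inf over a set of delay frequencies that does not depend on the instance (Propositions 4.1 and 5.1).

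2. **General state spaces.** We have $T^\circ\le T^\star\le KT^\circ$. The factor $K$ is sharp for every $K$, already for reversible chains on four states (Proposition 6.1).

3. **Binary arms.** The supremum of $T^\star/T^\circ$ over all two-state families and instances is $\Theta(K^{1/3}/\log K)$ (Proposition 6.4). In the extremal example, positively correlated arms are easier than independent arms with the same means, by a factor polynomial in $K$.

4. **Sample means and time reversal.** Consistency of the sample means can cost the full factor $K$. So can reversing the arms in time (Proposition 6.2).

### 1.4 Overview of Prior Studies

**Prior works on BAI in Markov bandits.** Moulos [3] studies rested arms from the same exponential family. Karthik, Reddy and Tan [2] study restless arms whose TPMs are known up to a permutation. The closest work is [1], which notes that matching the optimal arm proportions need not suffice for optimality. It does not quantify the loss or treat state-blind schedules. We know of no earlier bound on that loss.

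**Prior works on adaptivity.** Batched BAI with independent observations is studied in [5, 6]. Naghshvar and Javidi [7] quantify the gain from adapting experiments to the unknown hypothesis, a gain that our benchmark already enjoys. State-dependent observation times appear in change detection [8], and an adaptivity gap for identifying the state of a rewindable chain is proved in [9].

**Related works on restless rewards.** Guha, Munagala and Shi [10] observe that switching among restless binary arms can earn $\Omega(K)$ times the reward of a fixed arm. Our example for the factor $K$ converts this effect from reward into information. Proposition 6.4 shows that the conversion is impossible within binary exponential families. Our extremal rules are variants of the stay-or-switch rule of Robbins [11]. That random sampling times can distort the law of a dependent arm is known; see [12].

### 1.5 Paper Organisation

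Section 2 fixes the model and Section 3 defines $T^\circ$. Sections 4 and 5 give the lower bound and achievability. Section 6 compares $T^\star$ with $T^\circ$, and Section 7 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1 Restless Bandit Model

Fix $K\ge2$, a finite set $\mathcal S$, an ergodic TPM $P$ on $\mathcal S$ (the *generator*), a non-constant $f:\mathcal S\to\mathbb R$, and a compact interval $\Theta$ of positive length. Let $\rho(\theta)$ and $v_\theta$ be the Perron eigenvalue and right eigenvector of the matrix $\tilde P_\theta(j|i)=P(j|i)e^{\theta f(j)}$, and put
$$P_\theta(j|i)=\frac{v_\theta(j)}{\rho(\theta)v_\theta(i)}\tilde P_\theta(j|i).$$
Let $\mu_\theta$ be the stationary distribution of $P_\theta$, and let $\eta_\theta=\sum_i\mu_\theta(i)f(i)$.

We impose Assumption 2.1 of [1] on $P$. It holds whenever $P$ has positive entries, and for two states it is equivalent to positivity. Under this assumption, $\eta_\theta$ is strictly increasing in $\theta$ [3, Lemma 2].

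The matrices $P_\theta$ are smooth in $\theta$ and have a common support. By compactness there are $C<\infty$ and $\varrho<1$ such that, for all $d\geq 1$ and $\theta,\lambda\in\Theta$,
$$|P_\theta^d(j|i)-\mu_\theta(j)|\le C\varrho^d,\qquad \left|\log\frac{P_\theta^d(j|i)}{P_\lambda^d(j|i)}\right|\le C\quad\text{on the support.}\tag{1}$$
Throughout, $C$ may change from line to line and may depend on $(P,f,\Theta,K)$. The symbols $c_0,C_0$ denote positive universal constants, which may also change from line to line.

An *instance* is a vector $\boldsymbol\theta\in\Theta^K$ with a unique largest coordinate, whose index is the best arm. The arms start from a fixed distribution and evolve independently, arm $a$ according to $P_{\theta_a}$. The set $\mathrm{Alt}(\boldsymbol\theta)$ consists of the instances with a different best arm. If arm $1$ is best, its closure is
$$\{\boldsymbol\lambda\in\Theta^K:\lambda_a\ge\lambda_1\text{ for some }a\ne1\}.$$
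All functions minimised over $\mathrm{Alt}(\boldsymbol\theta)$ below are continuous, so we may use the closure.

### 2.2 Policies and Batches

A policy is *$\delta$-correct* if, on every instance, it stops at an almost surely finite time $\tau$ and errs with probability at most $\delta$. With $L=\log(1/\delta)$, define
$$\frac1{T^\star(\boldsymbol\theta)}=\liminf_{\delta\downarrow0}\ \inf_{\delta\text{-correct policies}}\frac{\mathbb E_{\boldsymbol\theta}[\tau]}{L}.$$
We do not cap the delays. Remark 1 relates our results to the capped constants $T_R^\star$ of [1].

A *word* is a finite sequence of arms, and a *sweep* is the word $1,2,\dots,K$. A *batched* policy repeatedly chooses a word as a randomised function of the past, plays it to the end, and decides whether to stop. We write $N_{\rm b}$ for the number of words played. Every policy is batched, with words of length one.

## 3. Delays, Last Observed States, and Profiles

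A pull has *type* $(a,d,i)$ if it selects arm $a$, whose previous pull was $d$ steps earlier and showed state $i$. Define
$$k_d(i;\theta,\lambda)=D_{\rm KL}\big(P_\theta^d(\cdot|i)\,\|\,P_\lambda^d(\cdot|i)\big),\qquad D_d(\theta,\lambda)=\sum_i\mu_\theta(i)\,k_d(i;\theta,\lambda).$$
A *profile* is a nonnegative array $x(a,d,i)$ of total mass at most one. Its marginals are $y(a,d)=\sum_ix(a,d,i)$ and $w_a=\sum_dy(a,d)$. Put
$$I_a(\lambda)=\sum_{d,i}x(a,d,i)\,k_d(i;\theta_a,\lambda),\qquad \Psi(x,\boldsymbol\theta)=\inf_{\boldsymbol\lambda\in\mathrm{Alt}(\boldsymbol\theta)}\sum_aI_a(\lambda_a).$$

### 3.1 State-Blind Profiles

For a word $W$, let $y^W(a,d)$ be the number of pairs of successive occurrences of $a$ at distance $d$, divided by $|W|$. Let $\mathcal O$ be the closed convex hull of these arrays in $\ell^1$. This set depends only on $K$, and each $y\in\mathcal O$ satisfies $\sum_dd\,y(a,d)\le1$ for every $a$. The *state-blind constant* is
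$$T^\circ(\boldsymbol\theta)=\sup_{y\in\mathcal O}\ \inf_{\boldsymbol\lambda\in\mathrm{Alt}(\boldsymbol\theta)}\ \sum_{a,d}y(a,d)\,D_d(\theta_a,\lambda_a).$$
Equivalently, it is the supremum of $\Psi$ over the profiles $x(a,d,i)=y(a,d)\mu_{\theta_a}(i)$ with $y\in\mathcal O$.

Let $\mathbf 1_{a,d}$ be the unit mass at $(a,d)$. One-letter words, long constant words and repeated sweeps show that $\mathcal O$ contains $0$, each $\mathbf 1_{a,1}$, and $K^{-1}\sum_a\mathbf 1_{a,K}$.

### 3.2 Flow Conservation

The profile of a policy with $0<\mathbb E_{\boldsymbol\theta}[\tau]<\infty$ is the expected number of pulls of each type, divided by $\mathbb E_{\boldsymbol\theta}[\tau]$.

**Lemma 3.1.** *The profile of such a policy has the following properties.*

*(a) Its marginal $y$ lies in $\mathcal O$.*

*(b) For all $a$ and $j$,*
$$\Big|\sum_dx(a,d,j)-\sum_{d,i}x(a,d,i)P_{\theta_a}^d(j|i)\Big|\le \frac1{\mathbb E_{\boldsymbol\theta}[\tau]}.$$

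*(c) For all $a$ and $\lambda$, $\ I_a(\lambda)\le D_1(\theta_a,\lambda)+C/\mathbb E_{\boldsymbol\theta}[\tau]$.*

By (a), feedback creates no new delay frequencies. It only changes the states from which the delays start.

## 4. Lower Bound

Let $\mathrm{kl}$ denote the binary Kullback–Leibler divergence.

**Proposition 4.1.** *Every $\delta$-correct batched policy with finite $\mathbb E_{\boldsymbol\theta}[\tau]$ and profile $x$ satisfies, for $\delta<1/2$,*
$$\mathbb E_{\boldsymbol\theta}[\tau]\,\Psi(x,\boldsymbol\theta)+C\ge\mathrm{kl}(\delta,1-\delta),\tag{2}$$
$$\mathbb E_{\boldsymbol\theta}[\tau]\,T^\circ(\boldsymbol\theta)+C\,\mathbb E_{\boldsymbol\theta}[N_{\rm b}]\ge\mathrm{kl}(\delta,1-\delta).\tag{3}$$

Inequality (2) is the usual change of measure [1, 2, 4]. Since $\mathrm{kl}(\delta,1-\delta)\sim L$, inequality (3) shows that any fixed improvement on $T^\circ$ requires $\Omega(L)$ batches.

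## 5. Achievability

A *frame rule* $\sigma$ is a possibly randomised sampling rule with a fixed horizon $n_\sigma$. When it is repeated, each frame ignores the earlier ones. A pull is *counted* if the previous pull of the same arm lies in the same frame. Let $x^\sigma_{\boldsymbol\theta}$ be the expected number of counted pulls of each type in a frame started in stationarity, divided by $n_\sigma$. Every word is a frame rule.

**Proposition 5.1.** *Let $\mathcal R$ be a countable set of frame rules that contains all words. There are $\delta$-correct policies, not depending on the instance, such that for every $\boldsymbol\theta$,*
$$\limsup_{\delta\downarrow0}\frac{\mathbb E_{\boldsymbol\theta}[\tau]}L\le\frac1{\sup_{\sigma\in\mathcal R}\Psi(x^\sigma_{\boldsymbol\theta},\boldsymbol\theta)}.$$
*If $\mathcal R$ is the set of words, the right side equals $1/T^\circ(\boldsymbol\theta)$, and $\mathbb E_{\boldsymbol\theta}[N_{\rm b}]\le2+o(1)$.*

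Thus $1/T^\circ$ is the exact constant for policies with $o(L)$ expected batches. Also, $T^\star\ge\Psi(x^\sigma_{\boldsymbol\theta},\boldsymbol\theta)$ for every frame rule $\sigma$.

**Remark 1 (the delay cap).** Everything in Section 6 also holds with $\lim_{R\to\infty}T_R^\star$ in place of $T^\star$. Here $T_R^\star$ is the maximum of $\Psi$ over the marginal profiles of the polytope $\Sigma_R(\boldsymbol\theta)$ of [1], which consists of the stationary state-action distributions with delays at most $R$.

Our upper bounds on $\Psi$ use only the properties in Lemma 3.1, and these stationary profiles have them with zero error. Our lower bounds use frame rules. A sweep followed by many repetitions of $\sigma$ is a frame rule with bounded delays. Its long-run frequencies lie in some $\Sigma_R(\boldsymbol\theta)$ and dominate $x_{\boldsymbol\theta}^\sigma$ up to a factor arbitrarily close to one.

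## 6. The Value of the Last Observed States

Let $\Gamma(K,S)$ be the supremum of $T^\star(\boldsymbol\theta)/T^\circ(\boldsymbol\theta)$ over all models $(P,f,\Theta)$ with $S$ states and all instances with $K$ arms.

### 6.1 General State Spaces

The constant in the lower bound of [3] for rested arms is
$$T^{\rm rest}(\boldsymbol\theta)=\sup_w\inf_{\boldsymbol\lambda\in\mathrm{Alt}(\boldsymbol\theta)}\sum_aw_aD_1(\theta_a,\lambda_a),$$
where $w$ ranges over probability vectors.

**Proposition 6.1.** *Every instance satisfies $T^{\rm rest}\le T^\circ\le T^\star\le KT^{\rm rest}$. Moreover,*
$$\Gamma(K,S)=K\quad(S\ge4),\qquad (K-1)\log2\le\Gamma(K,3)\le K.$$
*The lower bounds on $\Gamma$ hold already for reversible generators with positive entries.*

In the examples, an arm is informative only during rare, long active periods. A reacting learner finds these periods and stays for them. The same construction has two further consequences.

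**Proposition 6.2.** *Fix $K\ge2$ and $\xi\in(0,1)$.*

*(a) There is a four-state instance $\boldsymbol\theta$ with the following property. Take any sampling rule, not depending on $\delta$, under which each arm's sample mean of $f$ converges in $\mathbb P_{\boldsymbol\theta}$-probability to $\eta_{\theta_a}$. If it can be completed to $\delta$-correct policies with $\mathbb P_{\boldsymbol\theta}(\tau\le L/T)\to1$, then $T\le T^\star(\boldsymbol\theta)/(K-\xi)$.*

*(b) The time reversals of the TPMs $P_\theta$ form an exponential family with the same means. Reversal changes $T^\star$ by a factor of at most $K$, and by at least $K-\xi$ on some five-state instance.*

**Remark 2.** Lemma 6.2 of [1] states that the sample means are consistent under the policy proposed there. Proposition 6.5 of [1] states that this policy stops at a rate arbitrarily close to $T_R^\star$. By Proposition 6.2(a) and Remark 1, these statements cannot both hold when $R$ is large and the mixture parameter is small. The proof of the first treats each observation, minus the arm's mean, as conditionally centred, which fails for Markov arms. This does not affect the lower bound of [1], and we do not use its achievability results.

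### 6.2 Binary Arms

Let $\mathcal S=\{0,1\}$ with $f(1)>f(0)$. Tilting multiplies the odds in both rows of $P$ by the same factor, so
$$\operatorname{logit}P_\theta(1|i)=s+\beta i.$$
Here $\beta\in\mathbb R$ is fixed by the generator, and the *intercept* $s$ is an increasing function of $\theta$. Every real intercept occurs for some $\theta\in\mathbb R$. Write
$$p=P_\theta(1|0),\quad q=P_\theta(0|1),\quad\gamma=p+q,\quad r=1-\gamma,\quad(\mu_0,\mu_1)=(q,p)/\gamma.$$
Then $r$ has the sign of $\beta$, and
$$P_\theta^d(j|i)=r^d\,\mathbf 1\{i=j\}+(1-r^d)\mu_j.\tag{4}$$
For $\Delta\ge0$, and with $\gamma<1$ in the second formula, define
$$\varphi(\Delta)=\min\{\Delta,\Delta^2\},\qquad\chi(\Delta)=\gamma^{-1}\log(1-\gamma+\gamma e^\Delta)-\Delta.$$
The function $\chi$ is nondecreasing, and $0\le\chi(\Delta)\le e^\Delta-1-\Delta$.

**Lemma 6.3.** *Let $\theta$ and $\lambda$ have intercepts $s$ and $s+\Delta$, with $\Delta\ge0$. Abbreviate $k_d(i)=k_d(i;\theta,\lambda)$ and $D_d=D_d(\theta,\lambda)$.*

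*(a) If $\beta\le0$, then $k_d(i)\le64\varphi(\Delta)$ for all $d$ and $i$, and $D_1\ge\frac13\mu_0\mu_1(1-r^2)\varphi(\Delta)$.*

*(b) If $\beta>0$, then each $k_d(i)$ is nondecreasing in $\Delta$, and*
$$D_d\ge\tfrac13\mu_0\mu_1(1-r^d)\varphi(\Delta),$$
$$k_d(1)\le6(1-r^d)\varphi(\Delta),\qquad k_d(0)\le(1-r^d)\big(5\varphi(\Delta)+\chi(\Delta)\big).$$

The lemma leads to our main result.

**Proposition 6.4.** *For all $K\ge2$,*
$$c_0\frac{K^{1/3}}{\log K}\le\Gamma(K,2)\le C_0\frac{K^{1/3}}{\log K}.$$
*If $\beta\le0$, or if every suboptimal arm has $\mu_1\le1/2$, then $T^\star\le C_0T^\circ$.*

The extremal instance has $\beta=\log K$. The best arm has intercept $0$, and all others have intercept $-\frac13\log K$. A learner who probes the suboptimal arms, and stays on one found in state $0$, needs $O(K)L$ samples. A state-blind learner needs $\Omega(K^{4/3}/\log K)L$ samples, and so does any learner facing independent Bernoulli arms with the same means.

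**Remark 3 (why one third).** The following explanation is informal. Suppose that visits to state $0$ last about $\ell$ steps. Following a visit yields about $\ell$ nats against a distant alternative. A nearer alternative shifts the burden to the best arm and limits the yield to about $\sqrt{K/\ell}$. The two limits meet at $\ell=K^{1/3}$, where a state-blind learner obtains about $\log K$ nats per visit discovered.

## 7. Concluding Remarks and Future Directions

The last observed states can be worth a factor $K$ in restless BAI. This is also the most that seeing all arms at every step could gain over a state-blind schedule. For binary arms their worth is $\Theta(K^{1/3}/\log K)$, and it is bounded unless the arms are positively correlated and some suboptimal arm is usually in its good state.

**Future directions:** We have not determined $\Gamma(K,3)$ exactly, nor the leading constant of $\Gamma(K,2)$. It would also be interesting to find the optimal sample complexity when the number of batches is a fixed fraction of the number of samples.

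## References

[1] P. N. Karthik, V. Y. F. Tan, A. Mukherjee and A. Tajer, "Optimal best arm identification with fixed confidence in restless bandits," arXiv:2310.13393.

[2] P. N. Karthik, K. S. Reddy and V. Y. F. Tan, "Best arm identification in restless Markov multi-armed bandits," arXiv:2203.15236.

[3] V. Moulos, "Optimal best Markovian arm identification with fixed confidence," *NeurIPS*, 2019.

[4] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," *COLT*, 2016.

[5] T. Jin, Y. Yang, J. Tang, X. Xiao and P. Xu, "Optimal batched best arm identification," arXiv:2310.14129.

[6] A. Tuynman and R. Degenne, "The batch complexity of bandit pure exploration," arXiv:2502.01425.

[7] M. Naghshvar and T. Javidi, "Sequentiality and adaptivity gains in active hypothesis testing," arXiv:1211.2291.

[8] V. Krishnamurthy, "When to look at a noisy Markov chain in sequential decision making if measurements are costly?" arXiv:1208.3291.

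[9] A. Azarmehr, S. Behnezhad, A. Ghafari and M. Sudan, "Markov chains with rewinding," arXiv:2602.16028.

[10] S. Guha, K. Munagala and P. Shi, "Approximation algorithms for restless bandit problems," arXiv:0711.3861.

[11] H. Robbins, "Some aspects of the sequential design of experiments," *Bull. Amer. Math. Soc.*, 1952.

[12] S. Grünewälder and A. Khaleghi, "Approximations of the restless bandit problem," *J. Mach. Learn. Res.*, 2019.

[13] J. Kiefer and J. Sacks, "Asymptotically optimum sequential inference and design," *Ann. Math. Statist.*, 1963.

## Appendix A. Proof of Lemma 3.1

(a) The marginal $y$ is the convex combination of the arrays $y^W$ with weights $|W|\,\mathbb P_{\boldsymbol\theta}(\text{the word played is }W)/\mathbb E_{\boldsymbol\theta}[\tau]$.

(b) Exclude the first pull of arm $a$. Among its other pulls, the number with last observed state $j$ and the number with outcome $j$ differ by at most one. A pull of type $(a,d,i)$ has outcome $j$ with conditional probability $P^d_{\theta_a}(j|i)$. Take expectations.

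(c) Suppress $\theta_a$ and $\lambda$, and let $h=\sum_{t\ge0}(P_{\theta_a}^tk_1-D_1)$. This function is bounded by (1). Revealing the intermediate states can only increase a divergence, so
$$k_d(i)\le\sum_{t<d}(P_{\theta_a}^tk_1)(i)=dD_1+h(i)-(P_{\theta_a}^dh)(i).$$
Sum against $x(a,d,i)$. Bound the first term using (a), and the other two using (b). ∎

## Appendix B. Proof of Proposition 4.1

Consider the log-likelihood ratio of $\boldsymbol\theta$ against $\boldsymbol\lambda$. Its increments are bounded by (1). A pull of type $(a,d,i)$ contributes $k_d(i;\theta_a,\lambda_a)$ in conditional mean, and at most $K$ pulls have no type. Optional stopping and data processing therefore give, for every event $E$ determined by time $\tau$,
$$\mathrm{kl}\big(\mathbb P_{\boldsymbol\theta}(E),\mathbb P_{\boldsymbol\lambda}(E)\big)\le\mathbb E_{\boldsymbol\theta}[\tau]\sum_aI_a(\lambda_a)+C.\tag{5}$$
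Taking $E$ to be the event that the best arm of $\boldsymbol\theta$ is declared proves (2).

For (3), condition on the past at the start of a batch and on the chosen word $W$. The state observed in slot $t$ of the batch has a law within $C\varrho^t$ of stationarity. If the same arm $a$ is next pulled in slot $t+d$ of the batch, that pull contributes at most $D_d(\theta_a,\lambda_a)+C\varrho^t$ in mean. The first pulls of the arms within the batch contribute at most $C$. Hence the batch contributes at most
$$|W|\sum_{a,d}y^W(a,d)D_d(\theta_a,\lambda_a)+C.$$
Summing over batches bounds the expected log-likelihood ratio by
$$\mathbb E_{\boldsymbol\theta}[\tau]\sum_{a,d}y(a,d)D_d(\theta_a,\lambda_a)+C\,\mathbb E_{\boldsymbol\theta}[N_{\rm b}].$$
Take the infimum over $\boldsymbol\lambda\in\mathrm{Alt}(\boldsymbol\theta)$ and use Lemma 3.1(a). ∎

## Appendix C. Proof of Proposition 5.1

We estimate first and verify afterwards, as in [13]. Assume $\delta\le1/2$.

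**A fallback policy.** Over $n$ sweeps, from any initial states, each arm's sample mean satisfies
$$\mathbb P_{\boldsymbol\theta}(|\hat\eta_a-\eta_{\theta_a}|>\epsilon)\le Ce^{-n\epsilon^2/C}.\tag{6}$$
Indeed, by (1) the Poisson equation for $P_{\theta_a}^K$ has a uniformly bounded solution. The centred sum is therefore a martingale with bounded increments plus a bounded term, and Azuma's inequality applies.

In stage $k=1,2,\dots$, the fallback plays $4^k\lceil C'L\rceil$ sweeps as one batch. It declares an arm if that arm's sample mean in this stage exceeds all others by more than $2\cdot2^{-k/2}$. By (6), the probability that some sample mean is off by more than $2^{-k/2}$ is at most $KC\exp(-2^kC'L/C)$. For large $C'$ these bounds sum to at most $\delta/2$.

Once $4\cdot2^{-k/2}$ is below the gap between the two largest means, the same bound controls the probability of not stopping in stage $k$. So the fallback stops almost surely. It uses $O(L)$ samples and $O(1)$ batches in expectation, uniformly over instances whose gap is bounded below.

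**The policy.** Enumerate $\mathcal R$, starting with the word $1,1,2,2,\dots,K,K$. Fix $m\geq 1$, and let $\Psi_m(\boldsymbol\theta)$ be the largest value of $\Psi(x^\sigma_{\boldsymbol\theta},\boldsymbol\theta)$ among the first $m$ rules. Let $\mathcal K_m$ be the compact set of instances whose two largest coordinates differ by at least $1/m$. Each map $\boldsymbol\theta\mapsto\Psi(x^\sigma_{\boldsymbol\theta},\boldsymbol\theta)$ is continuous on $\mathcal K_{2m}$, and the first is positive there.

1. Play $\lceil\sqrt L\rceil$ sweeps. Let $\hat\theta_a\in\Theta$ be the parameter whose mean is nearest to $\hat\eta_a$. If $\hat{\boldsymbol\theta}\notin\mathcal K_{2m}$, run the fallback.
2. Take a rule $\sigma$ attaining $\Psi_m(\hat{\boldsymbol\theta})$, and run it for $\big\lceil(1+1/m)L/(n_\sigma\Psi_m(\hat{\boldsymbol\theta}))\big\rceil$ frames.
3. Let $Z(\boldsymbol\lambda)$ be the sum of $\log\big(P^d_{\hat\theta_a}(j|i)/P^d_{\lambda_a}(j|i)\big)$ over the counted pulls of step 2, where $(a,d,i)$ is the type and $j$ the outcome. If $Z(\boldsymbol\lambda)\ge\log(2/\delta)$ for all $\boldsymbol\lambda\in\mathrm{Alt}(\hat{\boldsymbol\theta})$, declare the best arm of $\hat{\boldsymbol\theta}$. Otherwise run the fallback.

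**Correctness.** Whether a pull is counted is known before its outcome. So under any instance $\boldsymbol\lambda$, the variable $e^{Z(\boldsymbol\lambda)}$ has mean one given step 1. An error in step 3 requires $e^{Z(\boldsymbol\lambda)}\ge2/\delta$, which has probability at most $\delta/2$. The fallback adds at most $\delta/2$.

**Sample complexity.** The following limits hold as $\delta\downarrow0$, uniformly over $\boldsymbol\theta\in\mathcal K_m$. By (6), $\hat{\boldsymbol\theta}\to\boldsymbol\theta$ in probability. By (1), the counts in different frames have geometrically decaying covariances, and their means approach the stationary ones geometrically. Chebyshev's inequality then shows that the frequency of counted pulls of type $(a,d,i)$ with outcome $j$ differs from $x^\sigma_{\boldsymbol\theta}(a,d,i)P_{\theta_a}^d(j|i)$ by $o(1)$ in probability.

Only finitely many types occur, so uniform continuity gives
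$$\inf_{\boldsymbol\lambda\in\mathrm{Alt}(\hat{\boldsymbol\theta})}Z(\boldsymbol\lambda)/L\to1+1/m\quad\text{in probability.}$$
The fallback is thus used with probability $o(1)$, while step 2 always has length $O(L)$.

Consequently there are $\delta_m\downarrow0$ such that, for $\delta\le\delta_m$ and $\boldsymbol\theta\in\mathcal K_m$,
$$\mathbb E_{\boldsymbol\theta}[\tau]\le(1+2/m)L/\Psi_m(\boldsymbol\theta),$$
and the expected number of fallback batches is at most $1/m$. Using the value $m$ for $\delta\in(\delta_{m+1},\delta_m]$ proves the first claim.

If $\mathcal R$ is the set of words, steps 1 and 2 are one batch each. Every rational convex combination of finitely many arrays $y^W$ is dominated by the array of a suitable concatenation. Since the $D_d$ are nonnegative and uniformly bounded, the supremum over words equals $T^\circ$. ∎

## Appendix D. Proof of Proposition 6.1

### D.1 The Inequalities

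Since $\sum_aw_a\mathbf 1_{a,1}\in\mathcal O$, we have $T^{\rm rest}\le T^\circ$. Proposition 5.1 gives $T^\circ\le T^\star$. By (2), $\mathbb E_{\boldsymbol\theta}[\tau]\to\infty$ uniformly over $\delta$-correct policies. Hence (2) and Lemma 3.1(c) give
$$T^\star\le\inf_{\boldsymbol\lambda\in\mathrm{Alt}(\boldsymbol\theta)}\sum_aD_1(\theta_a,\lambda_a)\le KT^{\rm rest}.$$

### D.2 A Construction

Let $M$ be a TPM with positive entries on a finite set of *contexts*, with stationary law $\omega$ and a distinguished context $e$. Replace $e$ by states $e_0,\dots,e_J$, and keep every other context as a single state. Let $c(i)$ be the context of state $i$.

Fix positive numbers $\alpha_k,f_k$ for $1\le k\le J$, and a small $\varepsilon>0$. Set $f(e_k)=f_k$ for $k\ge1$, and $f=0$ elsewhere. Set $g(e_k)=\varepsilon\alpha_k$ for $k\ge1$, $g(e_0)=1-\varepsilon\sum_k\alpha_k$, and $g=1$ elsewhere. The generator is
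$$P(j|i)=M(c(j)|c(i))\,g(j).$$
It is positive, and it is reversible if $M$ is. Define
$$\Lambda(\theta)=\sum_{k\ge1}\alpha_ke^{\theta f_k},\qquad b(\theta,\lambda)=\Lambda(\lambda)-\Lambda(\theta)-\Lambda'(\theta)(\lambda-\theta).$$

Let $g_\theta$ be the exponential tilt of $g$ on $\{e_0,\dots,e_J\}$, extended by $1$ elsewhere. Its log-normaliser is $h(\theta)=\log\big(1+\varepsilon(\Lambda(\theta)-\Lambda(0))\big)$. Let $(M_h)$ be the exponential family generated by $M$ and the indicator of $e$. Its Perron vector lifts to that of $\tilde P_\theta$, so
$$P_\theta^d(j|i)=M_{h(\theta)}^d(c(j)|c(i))\,g_\theta(j).$$
The chain rule gives
$$k_d(i;\theta,\lambda)=D_{\rm KL}\big(M^d_{h(\theta)}(\cdot|c(i))\,\|\,M^d_{h(\lambda)}(\cdot|c(i))\big)+M^d_{h(\theta)}(e|c(i))\,D_{\rm KL}(g_\theta\|g_\lambda),$$
where the last divergence is over $\{e_0,\dots,e_J\}$.

Let $\varepsilon\downarrow0$ with everything else fixed. We have
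$$M_h^d-M^d=\sum_{t<d}M_h^t(M_h-M)M^{d-1-t}.$$
The rows of $M_h-M$ sum to zero, and $M$ contracts such rows geometrically. Hence $M_{h(\theta)}^d-M^d=O(\varepsilon)$ uniformly in $d$. The entries of $M^d$ are bounded below, so the first divergence is $O(\varepsilon^2)$. The last equals $\varepsilon b(\theta,\lambda)+O(\varepsilon^2)$. Thus, uniformly over profiles,
$$I_a(\lambda)=\varepsilon u_a\,b(\theta_a,\lambda)+O(\varepsilon^2),\qquad u_a:=\sum_{d,i}x(a,d,i)M^d(e|c(i)).$$

Take $\Theta=[-t,0]$ and $\boldsymbol\theta=(0,-t,\dots,-t)$, and put
$$F=\min_{\lambda\in\Theta}\big[b(0,\lambda)+b(-t,\lambda)\big],\qquad H=\min_{\lambda\in\Theta}\max\Big\{b(0,\lambda),\frac{b(-t,\lambda)}{K-1}\Big\}.$$
For every constant $u>0$,
$$u_a\ge u-O(\varepsilon)\text{ for all }a\ \Longrightarrow\ \Psi\ge\varepsilon uF-O(\varepsilon^2),\tag{7}$$
$$u_a\le uw_a+O(\varepsilon)\text{ for all }a\ \Longrightarrow\ \Psi\le\varepsilon uH+O(\varepsilon^2).\tag{8}$$
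Implication (7) holds because $b(0,\cdot)$ decreases on $\Theta$. For (8), move arms $1$ and $a$ to the point attaining $H$, and average over $a\ne1$. Both implications survive an enlargement of $\Theta$, because $D_{\rm KL}(g_\theta\|g_\lambda)$ grows as $\lambda$ moves away from $\theta$.

**A frame rule.** Fix a context $c^*$ and a horizon $n>K$. Play a sweep. For the rest of the frame, pull the first arm that showed context $c^*$, or arm $1$ if none did.

Up to $O(\varepsilon)$, $nu_a$ is the expected number of counted pulls of arm $a$ that find context $e$. Consider the event that only arm $a$ shows $c^*$, that it stays there, and that it enters $e$ at a given slot. Summing over the slots gives
$$u_a\ge\frac{n-K}n\,\omega(c^*)\big(1-\omega(c^*)\big)^{K-1}M(c^*|c^*)^nM(e|c^*)-O(\varepsilon).\tag{9}$$

### D.3 Sharpness

Use two contexts, with $c^*=e$ and $M=(1-\zeta)I+\zeta\mathbf 1\omega^\top$. Choose $\omega(e)$ small, $n$ large, and then $\zeta$ small. The main term of (9), divided by $\omega(e)$, is then arbitrarily close to one. State-blind profiles have $u_a=\omega(e)w_a+O(\varepsilon)$. By (7), (8) and Proposition 5.1,
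$$\Gamma(K,J+2)\ge F/H.$$
The minimiser $\lambda_*$ in $F$ solves $\Lambda'(\lambda_*)=\frac12\big(\Lambda'(0)+\Lambda'(-t)\big)$. Write $b_1=b(0,\lambda_*)$ and $b_2=b(-t,\lambda_*)$.

*Three states.* Take $\Lambda(\theta)=e^\theta$ and let $t\to\infty$. Then $e^{\lambda_*}\to1/2$ and $F\to\log2$. Also $H\le b(-t,0)/(K-1)\le1/(K-1)$.

*Four states.* Take $\Lambda(\theta)=e^\theta+e^{N\theta}/N$, and first set $t=1$. Since $\Lambda'(\lambda_*)>1$, we have $\lambda_*\to0$ as $N\to\infty$. Hence $b_1\le2|\lambda_*|\to0$, while the term $e^\theta$ alone gives $\liminf b_2\ge1-2/e$. Fix $N$ so that $b_2/b_1>K$.

As $t\downarrow0$, Taylor's formula gives $b_2/b_1\to1$. By continuity, for each $\xi\in(0,1)$ there is a $t$ with $b_2/b_1=K-1+\xi$. Then $H\le b_2/(K-1)$, and
$$\frac FH\ge\frac{(K-1)(K+\xi)}{K-1+\xi}\longrightarrow K\qquad(\xi\downarrow0).$$
For more states, split $e_1$ into copies with the same value of $f$. This leaves $\Lambda$ unchanged. ∎

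## Appendix E. Proof of Proposition 6.2

### E.1 Proof of Part (a)

Use the four-state instance of Appendix D.3. Let $n=\lfloor L/T\rfloor$, and let $x_n$ be the profile of the sampling rule run for exactly $n$ steps. Apply (5) at time $n$ to the event that the policy has stopped and declared arm $1$. Since $\mathrm{kl}(u,v)\ge u\log(1/v)-\log2$, we get
$$T\le\liminf\Psi(x_n,\boldsymbol\theta).$$

Put $h=h(\theta_a)$ and $\bar f=\sum_{k\ge1}g_{\theta_a}(e_k)f_k>0$. At a pull of type $(a,d,i)$, the conditional mean of $f$ is $M_h^d(e|c(i))\bar f$. Also $\eta_{\theta_a}=\omega_h(e)\bar f$, where $\omega_h$ is the stationary law of $M_h$.

Consistency and boundedness imply that the sum of $f-\eta_{\theta_a}$ over the pulls of arm $a$ has expectation $o(n)$. Therefore
$$\sum_{d,i}x_n(a,d,i)M_h^d(e|c(i))=\omega_h(e)w_a+o(1).$$
So $u_a=\omega(e)w_a+O(\varepsilon)+o(1)$, and (8) gives $T\le\varepsilon\omega(e)H+O(\varepsilon^2)$. This is the bound used for $T^\circ$ in Appendix D.3, and the same choice of parameters finishes the proof.

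### E.2 Proof of Part (b)

Denote time reversal by a star. Both $(P^*)_\theta$ and $(P_\theta)^*$ are stochastic, and both are conjugate to $\tilde P_\theta^\top/\rho(\theta)$ by positive diagonal matrices. They are equal by uniqueness of the Perron vector.

The quantity $D_1$ is the divergence between the stationary pair laws minus the divergence between the stationary laws. So $D_1$ and $T^{\rm rest}$ are invariant under reversal, and Proposition 6.1 gives the upper bound $K$.

For sharpness, use three contexts $0,1,e$, with $\Lambda$ and $t$ from the four-state example. Let $M_0$ move from $0$ to $1$ with probability $\zeta^2$, from $1$ to $e$ with probability $\zeta$, and from $e$ to $0$ with probability one; otherwise it stays put. Its stationary law is $\omega\propto(\zeta^{-2},\zeta^{-1},1)$. Set $M=(1-\zeta)M_0+\zeta\mathbf 1\omega^\top$.

Apply (9) with $c^*=1$, taking $n$ large and then $\zeta$ small. Since $\zeta\omega(1)=\omega(e)$, its main term is at least $\omega(e)$ times a factor arbitrarily close to one. By (7), so is $T^\star/(\varepsilon F)$ for small $\varepsilon$.

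The reversed family is the same construction with $M^*$ in place of $M$. For every context $c$,
$$M^*(e|c)=\frac{\omega(e)M(c|e)}{\omega(c)}\le\frac{\omega(e)}{\omega(0)},$$
and all powers of $M^*$ inherit this bound. Thus *every* profile has $u_a\le w_a\omega(e)/\omega(0)$. By (2) and (8), the reversed instance has
$$T^\star\le\varepsilon H\omega(e)/\omega(0)+O(\varepsilon^2).$$
Finally, $\omega(0)\to1$ as $\zeta\downarrow0$, and $F/H$ can be made arbitrarily close to $K$. ∎

## Appendix F. Proof of Lemma 6.3

**Bernoulli estimates.** If $\operatorname{logit}v-\operatorname{logit}u=t$, then $\mathrm{kl}(u,v)=\log(1-u+ue^t)-ut$. As a function of $t$, its first derivative is $v-u$. Its second derivative is $v(1-v)$, which lies in $[u(1-u)e^{-|t|},1/4]$. Since $\varphi(\Delta)/3\le\Delta-1+e^{-\Delta}\le\varphi(\Delta)$, we obtain
$$\tfrac13u(1-u)\varphi(|t|)\le\mathrm{kl}(u,v)\le\min\big\{\varphi(|t|),\ u(e^t-1-t)\big\}.\tag{10}$$
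By (4) and the law of total variance,
$$\sum_i\mu_iP_\theta^d(0|i)P_\theta^d(1|i)=\mu_0\mu_1(1-r^{2d}).\tag{11}$$

**Derivatives.** Let $\partial$ denote differentiation in $s$. From $\partial p=p(1-p)$ and $\partial q=-q(1-q)$ we get
$$\partial r=(q-p)r,\qquad\partial\operatorname{logit}\mu_1=1+r\in(0,2).$$
Also $|q-p|\le1-|r|$. Hence $|\partial\log\mu_i|\le2$, and
$$|\partial\log(1-r^d)|\le\frac{d|r|^d(1-|r|)}{1-|r|^d}\le1.$$
By (4), it follows that
$$|\partial\log P_\theta^d(1-i|i)|\le3.\tag{12}$$

**Part (a).** Let $d$ be even. Both terms of $P_\theta^d(i|i)=\mu_i+\mu_{1-i}r^d$ are nonnegative, so
$$|\partial P_\theta^d(i|i)|\le2P_\theta^d(i|i)+\mu_{1-i}|r|\cdot d|r|^{d-1}(1-|r|).$$
Since $r\le0$ and $P_\theta(i|i)\ge0$, we have $\mu_{1-i}|r|\le\mu_i$. Also $d|r|^{d-1}(1-|r|)\le1$. Together with (12), this bounds the logarithmic derivative of every entry of an even power by $3$ in absolute value. Multiplying by $P_\theta$ gives the bound $4$ for odd powers.

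Each logit therefore moves by at most $8\Delta$, and (10) gives $k_d(i)\le64\varphi(\Delta)$. For $d=1$ both logits move by exactly $\Delta$, so (10) and (11) give the bound on $D_1$.

**Part (b), lower bound.** Put $u_d=P_\theta^d(1|i)$ and $V_d=u_d(1-u_d)$. The recursion $u_{d+1}=(1-u_d)p+u_d(1-q)$ gives
$$\partial u_{d+1}=(1-u_d)p(1-p)+u_dq(1-q)+r\,\partial u_d,$$
$$V_{d+1}=(1-u_d)p(1-p)+u_dq(1-q)+r^2V_d.$$
Since $0<r<1$ and $\partial u_0=V_0=0$, induction gives $\partial u_d\ge V_d$. So $\operatorname{logit}u_d$ increases at rate at least one. This proves monotonicity, and (10) and (11) give the bound on $D_d$.

**Part (b), upper bounds.** Let primes refer to $\lambda$. At each step the chain keeps its state with probability $r$, and otherwise redraws it from $\mu$. Reveal the time of the first redraw within $d$ steps, if there is one, together with the final state. Data processing and the chain rule give
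$$k_d(i)\le(1-r^d)\Big[\frac{\mathrm{kl}(\gamma,\gamma')}{\gamma}+\mathrm{kl}(\mu_1,\mu_1')\Big].$$
By (10), $\mathrm{kl}(\mu_1,\mu_1')\le\varphi(2\Delta)\le4\varphi(\Delta)$.

Next, $\partial\operatorname{logit}\gamma=(p-q)/\gamma\in[-1,1]$. So $\mathrm{kl}(\gamma,\gamma')/\gamma$ is at most $\chi(\Delta)$ if $\gamma'\ge\gamma$, and at most $\varphi(\Delta)$ otherwise. Hence, for both states,
$$k_d(i)\le(1-r^d)\big(5\varphi(\Delta)+\chi(\Delta)\big).$$

It remains to bound $k_d(1)$. For $\Delta\le1$, use $\chi(\Delta)\le\Delta^2$. For $\Delta>1$, put $z=P_\theta^d(0|1)\le1-r^d$. Monotonicity and (12) give $e^{-3\Delta}z\le z'\le z$. Therefore
$$k_d(1)\le z\log(z/z')\le3\Delta(1-r^d).\qquad∎$$

## Appendix G. Proof of Proposition 6.4

Let arm $1$ be best, and write $\kappa=K^{1/3}$ and $t_K=1+\log\kappa$.

### G.1 The Upper Bound

Fix an instance, and let $x$ be the profile of a $\delta$-correct policy. Below, $o(1)$ stands for $O(1/\mathbb E_{\boldsymbol\theta}[\tau])$, uniformly over policies and alternatives. By (2), it suffices to show that
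$$\Psi(x,\boldsymbol\theta)\le C_0(\kappa/t_K)\,T^\circ+o(1).$$

**Step 1: a state-blind competitor.** By Lemma 3.1(a), the array
$$\frac14\Big[y+\mathbf 1_{1,1}+\sum_aw_a\mathbf 1_{a,1}+\frac1K\sum_a\mathbf 1_{a,K}\Big]$$
belongs to $\mathcal O$. For $a\neq1$, define
$$B(\lambda)=D_1(\theta_1,\min\{\lambda,\theta_1\}),$$
$$G_a(\lambda)=\sum_dy(a,d)D_d(\theta_a,\lambda)+w_aD_1(\theta_a,\lambda)+\frac1KD_K(\theta_a,\lambda),$$
$$U_a=\min_{\lambda\in\Theta,\ \lambda\ge\theta_a}\big[B(\lambda)+G_a(\lambda)\big].$$
The function $B$ is nonincreasing. Against an alternative with $\lambda_a\ge\lambda_1$, the competitor therefore earns at least $\frac14[B(\lambda_a)+G_a(\lambda_a)]$. This is at least $U_a/4$. When $\lambda_a<\theta_a$, the reason is that $B(\lambda_a)\ge B(\theta_a)\ge U_a$. Thus
$$\min_{a\ne1}U_a\le4T^\circ.$$

On the other hand, $\Psi(x,\boldsymbol\theta)\le B(\lambda)+I_a(\lambda)+o(1)$ for all $a\ne1$ and $\lambda\ge\theta_a$. To see this, move arm $a$ to $\lambda$ and arm $1$ to $\min\{\lambda,\theta_1\}$, and apply Lemma 3.1(c) to arm $1$.

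It therefore suffices to find, for each $a\ne1$, a point $\lambda\ge\theta_a$ with
$$B(\lambda)+I_a(\lambda)\le C_0(\kappa/t_K)\,U_a+o(1).\tag{13}$$

**Step 2: flow through the rarer state.** Fix $a\ne1$. Let $p,q,\gamma,r,\mu$ refer to $\theta_a$, and index $\lambda\ge\theta_a$ by its intercept shift $\Delta$. Let $j=1$ if $\mu_1\le1/2$, and $j=0$ otherwise. Since $k_d(1-j)\le2D_d$,
$$I_a\le2G_a+\sum_dx(a,d,j)\,k_d(j).\tag{14}$$
Put $m=\sum_dy(a,d)(1-r^d)$. Substituting (4) into Lemma 3.1(b) gives
$$\sum_dx(a,d,j)(1-r^d)=\mu_jm+o(1).\tag{15}$$

**Step 3: the cases with bounded gain.**

Suppose $r<-1/2$. Then $\min\{p,q\}\ge|r|$, so $\mu_j\ge|r|/(1+|r|)\ge1/3$. Hence $I_a\le3G_a$.

Suppose $-1/2\le r\le0$. Then $1-r^d\in[3/4,3/2]$, and (15) gives $\sum_dx(a,d,j)\le2\mu_jw_a+o(1)$. Lemma 6.3(a) gives $k_d(j)\le64\varphi$ and $G_a\ge\mu_jw_a\varphi/8$. By (14), $I_a\le1026\,G_a+o(1)$.

Suppose from now on that $r>0$, and put
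$$z=\mu_j\Big(m+\frac{1-r^K}K\Big).$$
By Lemma 6.3(b), $G_a$ is nondecreasing and
$$z\varphi(\Delta)\le6G_a(\Delta).\tag{16}$$
If $j=1$, then (14)–(16) and the bound on $k_d(1)$ give $I_a\le38G_a+o(1)$.

In these three cases, the minimiser in $U_a$ satisfies (13) even without the factor $\kappa/t_K\ge1$. This also proves the last sentence of the proposition.

**Step 4: positive correlation with state $0$ rarer.** Now $r>0$ and $j=0$, so $q\le1/2$. By (14)–(16) and Lemma 6.3(b),
$$I_a(\Delta)\le32G_a(\Delta)+z\chi(\Delta)+o(1).\tag{17}$$
We claim that
$$B(\Delta)\le3qe^{-\Delta}\le3z(1+K\gamma)e^{-\Delta}.\tag{18}$$
The second inequality follows from $q=\gamma\mu_0$ and $r^K\le1/(1+K\gamma)$.

For the first, we may assume $\lambda\le\theta_1$. Let $(p',q')$ and $(p_1,q_1)$ belong to $\lambda$ and $\theta_1$, and let $t\ge0$ be the difference of their intercepts. Comparing odds gives
$$\frac{q'}{1-q'}\le2qe^{-\Delta},\qquad q_1\le2qe^{-\Delta-t}.$$
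Since $q_1\le q'$, we have $\mathrm{kl}(q_1,q')\le-\log(1-q')\le2qe^{-\Delta}$. By (10), $\mathrm{kl}(p_1,p')\le p_1t$. Stationarity gives $\mu_{\theta_1}(0)p_1\le q_1$. Hence
$$B(\Delta)\le2qe^{-\Delta}(1+te^{-t})\le3qe^{-\Delta},$$
which proves (18).

Let $\Delta^\circ$ attain $U_a$. There are two cases.

*Suppose $\Delta^\circ\le t_K$.* We have $\chi\le\varphi$ on $[0,1]$. On $[1,\infty)$ we have $\chi(\Delta)\le e^\Delta$, and $e^\Delta/\Delta$ is increasing. So $\chi(\Delta^\circ)\le(e\kappa/t_K)\varphi(\Delta^\circ)$. By (16) and (17), inequality (13) holds at $\Delta^\circ$.

*Suppose $\Delta^\circ>t_K$.* Then (16) gives $z\le6U_a/t_K$. We now change the alternative. Define $\Delta_*$ by $e^{\Delta_*}=1+\kappa^2\gamma$. Using $\log(1+v^2)\le v$ for $v\ge0$, we get
$$\chi(\Delta_*)\le\frac{\log(1+\kappa^2\gamma^2)}\gamma\le\kappa,\qquad(1+K\gamma)e^{-\Delta_*}=\frac{1+\kappa^3\gamma}{1+\kappa^2\gamma}\le\kappa.$$
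Take $\Delta=\min\{\Delta_*,\Delta^\circ\}$, which corresponds to a point of $\Theta$. By monotonicity, $G_a(\Delta)\le U_a$ and $\chi(\Delta)\le\kappa$. By (18), $B(\Delta)\le U_a+3z\kappa$. Therefore (17) yields
$$B(\Delta)+I_a(\Delta)\le33U_a+4z\kappa+o(1)\le\Big(33+\frac{24\kappa}{t_K}\Big)U_a+o(1).$$
This proves (13).

### G.2 The Lower Bound

Since $T^\star\ge T^\circ$, we may assume $\kappa\ge8$. Take $\beta=\log K$, and let $\Theta$ correspond to the intercepts in $[-\log\kappa,0]$. Arm $1$ has intercept $0$, so $p_1=1/2$ and $q_1=1/(1+K)$. Every other arm has intercept $-\log\kappa$, so
$$p=\frac1{1+\kappa},\qquad q=\frac1{1+\kappa^2},\qquad\frac1{2\kappa}\le\mu_0\le\frac1\kappa.$$

**State-blind schedules.** Let $a\ne1$. Appendix F shows that $P^d_{\theta_1}(1|i)\ge P^d_{\theta_a}(1|i)$. Also $P^d_{\theta_1}(0|i)\ge q_1$. Hence
$$k_d(i;\theta_a,\theta_1)\le P^d_{\theta_a}(0|i)\log(1+K),$$
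and $D_d(\theta_a,\theta_1)\le\mu_0\log(1+K)$ for every $d$.

Each $y\in\mathcal O$ has an arm $a\ne1$ with $w_a\le1/(K-1)$. Moving this arm to $\theta_1$ gives
$$T^\circ\le\frac{\log(1+K)}{\kappa(K-1)}.\tag{19}$$
Letting $d\to\infty$ gives the same bound for the corresponding constant of independent arms with these means [4].

**A reacting rule.** Let $\ell=\lceil\kappa\rceil$, and use the following frame of length $3\ell$.

1. Pull arm $1$ for $\ell$ steps.
2. Pull $\ell$ distinct suboptimal arms once each, chosen and ordered uniformly at random.
3. For $\ell$ steps, pull the first of these that showed state $0$, or arm $1$ if none did.

Step 1 gives $x(1,1,i)\ge\mu_{\theta_1}(i)/4$. Some probe shows state $0$ with probability $1-(1-\mu_0)^\ell\ge1-e^{-1/2}$. The selected arm then stays in state $0$ until the frame ends with probability at least $(1-p)^{2\ell}\ge e^{-3}$. In that event, step 3 makes at least $\ell-1$ pulls with delay $1$ and last observed state $0$. By symmetry,
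$$x(a,1,0)\ge c_0/K\qquad\text{for every }a\ne1.$$

Consider an alternative with $\lambda_a\ge\lambda_1$. If $\lambda_1$ has intercept at most $-1$, then (10) gives
$$I_1(\lambda_1)\ge\tfrac1{12}\mu_{\theta_1}(1)\,q_1(1-q_1)\ge c_0/K.$$
Otherwise $\lambda_a$ has intercept above $-1$, so $P_{\lambda_a}(1|0)>1/4$, whereas $p\le1/9$. Then
$$I_a(\lambda_a)\ge x(a,1,0)\,\mathrm{kl}(1/9,1/4)\ge c_0/K.$$
Proposition 5.1 now gives $T^\star\ge c_0/K$. Together with (19), this yields $T^\star/T^\circ\ge c_0K^{1/3}/\log K$. ∎
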